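# Relaxed-Inertial Proximal Point Algorithms for Weakly Convex Functions: Exact Convergence Region and Optimality Among Stationary Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed-inertial proximal point algorithm with constant inertia $\theta\in[0,1[$ and constant relaxation $\rho>0$ on the $\mu$-weakly convex functions that are bounded from below, where $0<\mu<1$. Its residuals tend to zero on all these functions if and only if $\rho<\min\{2(1+\theta)/(1+2\theta),\,2(1-\theta)/\mu\}$. On the part of this region where $\rho\ge1$, we compute the exact asymptotic, dimension-free constant in the $O(1/N)$ bound for the smallest squared residual. We then prove that the purely inertial algorithm, suitably tuned, has the best such constant among all linear methods with time-invariant coefficients and a positive limiting step, whatever their memory. As $\mu\to0$ this constant behaves like $\frac32(4\mu)^{1/3}$, while that of the standard proximal point algorithm tends to $1$. The convergence region and the optimality statement carry over to Nesterov's method on smooth nonconvex functions.

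**Keywords:** Proximal point algorithms, Relaxed iterative methods, Inertial iterative methods, Weak convexity, Worst-case complexity.

## 1 Introduction

In this paper we determine how much constant inertia and relaxation the proximal point algorithm tolerates on weakly convex functions, and how much it can gain from them. The relaxed-inertial algorithm was studied for convex minimization by Attouch and Cabot [4], following Alvarez and Attouch [2]. Grad, Lara and Marcavillaca [12] proved its convergence for the prox-convex functions of [11] on linear subspaces. They observed numerically that it can be faster than the standard algorithm, and asked for theoretical results identifying parameters for which this is guaranteed.

Prox-convexity keeps the proximity operator firmly nonexpansive, so that the arguments of the convex case remain available. We treat convergence and superiority, in the worst-case sense, for the other class with single-valued proximity operators named in [12], the weakly convex functions. For these, nonexpansiveness is lost. Let $\mu\in\,]0,1[$ be the modulus of weak convexity, and measure progress by the residuals $y-\operatorname{Prox}_h(y)$ at the points where the proximity operator is evaluated. For functions bounded from below we prove the following.

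- The residuals of the algorithm with constant parameters always tend to zero if and only if $\rho<\min\{2(1+\theta)/(1+2\theta),\,2(1-\theta)/\mu\}$ (Theorem 3.1).
- If, in addition, $\rho\ge1$, the worst case over all dimensions of the smallest of the first $N$ squared residuals is asymptotic to $C\,(h(x^0)-\inf h)/N$, with $C$ given in closed form (Theorem 3.2). For the standard algorithm, $C=2/(2-\mu)$.
- With $\rho=1$ and a suitable inertia $\theta^*$, the constant equals
$$C^*(\mu):=\min_{0<\lambda<1}\Psi(\lambda),\qquad \Psi(\lambda):=\frac2\mu\left[\frac{\mu^2}{1-\lambda^2}+\Big(\frac{1-\mu}{\lambda}-1\Big)^2\right]. \tag{1.1}$$
No stationary method in the sense of Definition 3.1 has a smaller constant (Theorem 4.1). As $\mu\to0$, one has $C^*(\mu)\sim\frac32(4\mu)^{1/3}$.

Thus a single inertial term improves the worst-case constant by a factor that is unbounded as $\mu\to0$. Within the stationary methods, relaxation and further memory add nothing to it.

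Earlier results are best compared on smooth functions with curvature between $-\ell$ and $L$. There the algorithm is Nesterov's method with step $\rho/L$, and $\mu=\ell/(L+\ell)$. For $\rho=1$, convergence was known for $\theta<1/2$ (see [6]) and for $\theta<\sqrt{1-\mu}$ (Wen, Chen and Pong [18]), in both cases for more general composite problems. The exact threshold turns out to be $1-\mu/2$. For convex functions, the region $\rho<2(1+\theta)/(1+2\theta)$ was identified numerically in [9]. Without inertia, the constant of Theorem 3.2 is that of the gradient method, known from the finite-horizon analyses in [1, 16]. An exact asymptotic rate of Nesterov's method in the strongly convex case was recently obtained in [15].

Double-loop methods reach a gradient of norm $\epsilon$ from an initial gap $\Delta$ with about $\sqrt{L\ell}\,\Delta/\epsilon^2$ evaluations [7, 13]. By our results, the best order for stationary methods is $L^{2/3}\ell^{1/3}\Delta/\epsilon^2$ when $\ell\ll L$ and $\epsilon\to0$. A limitation of stationary methods in convex minimization was proved in [3].

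Several of our tools are borrowed. We use frequency-domain multipliers as in [14, 19], interpolation as in [17], and cycles on roots of unity as in [10]. One step in the proof of Theorem 4.1 resembles the optimality of geometric strategies in search problems [8].

Section 2 collects the preliminaries. Section 3 contains the algorithm, its convergence region and its exact rate. The optimal parameters and the lower bound for stationary methods are given in Section 4, and Section 5 states what remains open.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\delta_K$ for the indicator function of a set $K$, and $s_+:=\max\{s,0\}$.

**Definition 2.1.** *For $\mu\in[0,1[$, let $\mathcal W_\mu$ be the class of all proper, lower semicontinuous functions $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, with $n$ arbitrary, such that $h+\frac\mu2\|\cdot\|^2$ is convex and $\inf h>-\infty$.*

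For $h\in\mathcal W_\mu$, the function $h+\frac12\|\cdot-y\|^2$ is strongly convex. Its minimizer $\operatorname{Prox}_h(y)$ is Lipschitz continuous in $y$, and its minimal value is the *Moreau envelope* ${}^1h(y)$. The optimality condition reads
$$z=\operatorname{Prox}_h(z+g)\iff h(x)\ge h(z)+\langle g,x-z\rangle-\frac\mu2\|x-z\|^2,\ \ \forall\,x\in\mathbb R^n. \tag{2.1}$$
Hence the *residual* $g$ is a subgradient of $h$ at $z$, and the fixed points of $\operatorname{Prox}_h$ are the *critical points* of $h$. A proximal parameter and a closed convex constraint can both be absorbed into $h$.

For $\ell,L>0$, let $\mathcal F_{\ell,L}$ be the class of differentiable functions $f$, bounded from below, such that $f+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

**Lemma 2.1.** *Let $\mu=\ell/(L+\ell)$. Then $f\in\mathcal F_{\ell,L}$ if and only if $f/L={}^1h$ for some $h\in\mathcal W_\mu$. In this case $\nabla f(y)/L=y-\operatorname{Prox}_h(y)$ and $\inf f=L\inf h$.*

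*Proof.* One has $\frac12\|\cdot\|^2-{}^1h=(h+\frac12\|\cdot\|^2)^*$ and $\inf{}^1h=\inf h$. Conjugation maps the proper, lower semicontinuous, $(1-\mu)$-strongly convex functions bijectively onto the finite convex functions $\phi$ for which $\frac1{2(1-\mu)}\|\cdot\|^2-\phi$ is convex (see [5, Theorem 18.15]). It remains to note that $1/(1-\mu)=1+\ell/L$, and that the gradient of the conjugate above is $\operatorname{Prox}_h$. □

Given triples $(z^k,g^k,h_k)$, each made of two vectors and a number, set
$$Q_k(x):=h_k+\langle g^k,x-z^k\rangle-\frac\mu2\|x-z^k\|^2,\qquad B_{ik}:=h_i-Q_k(z^i).$$
We call the triples *compatible* if $B_{ik}\ge0$ for all $i,k$. If two families are placed in orthogonal spaces and their values $h_k$ are added, then their numbers $B_{ik}$ are added too.

**Lemma 2.2.** *Let $\mu\in\,]0,1[$, and consider compatible triples in $\mathbb R^n$ with $\inf_kh_k>-\infty$. Then $h:=\max\{\inf_kh_k,\sup_kQ_k\}$ belongs to $\mathcal W_\mu$ and satisfies*
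$$\operatorname{Prox}_h(z^k+g^k)=z^k,\qquad \inf h=\inf_kh_k,\qquad h\le\sup_k\Big(h_k+\frac{\|g^k\|^2}{2\mu}\Big).$$
*If the $z^k$ take finitely many values, the first relation also holds for some $h\in\mathcal W_\mu$ such that $h+\frac\mu2\|\cdot\|^2$ is polyhedral with compact domain.*

*Proof.* Each $Q_k+\frac\mu2\|\cdot\|^2$ is affine, and compatibility gives $h(z^k)=h_k$. The assertions follow from (2.1) and from $\max Q_k=h_k+\|g^k\|^2/(2\mu)$. For the last statement, let $h+\frac\mu2\|\cdot\|^2$ be the largest convex function that is at most $h_k+\frac\mu2\|z^k\|^2$ at each $z^k$. Then again $h\ge Q_k$ and $h(z^k)=h_k$. □

Let $\mathbb T$ be the complex unit circle. Consider a real power series $U(\zeta)=\sum_{i\ge0}U_i\zeta^i$ with $|U|_*:=\sum_i(1+i)|U_i|<\infty$. It acts on a bounded sequence of vectors $v=\{v^k\}_{k\in\mathbb Z}$ by $(Uv)^k:=\sum_iU_iv^{k-i}$. If $v$ is square summable, let $\nu_v$ be the measure on $\mathbb T$ with density $\|\sum_kv^k\zeta^k\|^2$ with respect to normalized arc length. Parseval's identity gives
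$$\sum_k\langle(Uv)^k,(Vv)^k\rangle=\int\operatorname{Re}(U\overline V)\,d\nu_v. \tag{2.2}$$

**Lemma 2.3.** *Let $J\ge1$ be an integer, $w_k:=\min\{1,k_+/J\}$ and $wv:=\{w_kv^k\}_k$, where $v$ is square summable. Then*
$$\Big|\sum_kw_k^2\langle(Uv)^k,(Vv)^k\rangle-\int\operatorname{Re}(U\overline V)\,d\nu_{wv}\Big|\le\frac{|U|_*|V|_*}{J}\sum_k\|v^k\|^2.$$

*Proof.* By (2.2), the difference equals $\sum_{i,l}U_iV_l\sum_k(w_k^2-w_{k-i}w_{k-l})\langle v^{k-i},v^{k-l}\rangle$. Use $|w_k^2-w_{k-i}w_{k-l}|\le(i+l)/J$ and the Cauchy–Schwarz inequality. □

## 3 The Relaxed-Inertial Proximal Point Algorithm

For $h\in\mathcal W_\mu$ we consider the problem $\min_{x\in\mathbb R^n}h(x)$ and the algorithm of [4, 12] with constant parameters. We omit the stopping test, so that all sequences are infinite.

---

**Algorithm 1** RIPPA for Weakly Convex Functions

**Step 0.** Choose $x^0=x^{-1}\in\mathbb R^n$, $\theta\in[0,1[$ and $\rho>0$, and put $k=0$.

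**Step 1.** Compute $y^k=x^k+\theta(x^k-x^{k-1})$, $\;z^k=\operatorname{Prox}_h(y^k)$ and $g^k=y^k-z^k$.

**Step 2.** Update $x^{k+1}=(1-\rho)y^k+\rho z^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

---

**Definition 3.1.** *A stationary method is given by real numbers $H_1,H_2,\dots$ that converge to a limiting step $H_\infty\in\,]0,+\infty[$. It generates*
$$y^k=x^0-\sum_{j=0}^{k-1}H_{k-j}\,g^j,\qquad z^k=\operatorname{Prox}_h(y^k),\qquad g^k=y^k-z^k. \tag{3.1}$$
*Its worst-case residual after $N$ proximal steps is*
$$W_N:=\sup\Big\{\frac{\min_{0\le k<N}\|g^k\|^2}{h(x^0)-\inf h}\ :\ h\in\mathcal W_\mu,\ \ \inf h<h(x^0)<+\infty\Big\}.$$

**Remark 3.1.** (*i*) Algorithm 1 is stationary, with $H_i=\rho(1+\theta+\dots+\theta^i)$. So is the heavy ball method on ${}^1h$, with $H_i=\rho(1+\dots+\theta^{i-1})$. The definition also covers constant-coefficient schemes with several inertial or correction terms, started at rest, whose velocity under a constant residual $g$ tends to a negative multiple of $g$.

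(*ii*) By Lemma 2.1, Algorithm 1 is Nesterov's method $x^{k+1}=y^k-\frac\rho L\nabla f(y^k)$ on $\mathcal F_{\ell,L}$.

### 3.1 Convergence Analysis

We use the abbreviations
$$\sigma:=1-\rho,\qquad c:=\frac{\rho}{1-\theta},\qquad \beta:=1-\frac{\rho(1+2\theta)}{2(1+\theta)},$$
so that the region announced in the introduction is
$$\beta>0\quad\text{and}\quad\mu c<2. \tag{R}$$

Put $z^{-1}:=x^0$ and $v^k:=z^k-z^{k-1}$ for $k\ge0$, and put $v^k=g^k=0$ for $k<0$. Algorithm 1 gives
$$x^{k+1}-x^k=\theta(x^k-x^{k-1})-\rho g^k,\qquad z^k=x^{k+1}-\sigma g^k. \tag{3.2}$$
Eliminating $x$, we obtain $(1-\theta\zeta)v=-pg$, that is, $g=-Fv$, where
$$p(\zeta):=\rho+\sigma(1-\zeta)(1-\theta\zeta)=1-\sigma(1+\theta)\zeta+\sigma\theta\zeta^2,\qquad F(\zeta):=\frac{1-\theta\zeta}{p(\zeta)}. \tag{3.3}$$

**Lemma 3.1.** *If $\beta>0$, then $p$ has no zero in the closed unit disc, $F(1)=1/c$ and $F(-1)=1/(2\beta)$. If $\mu\in[0,1[$ and* (R) *holds, then $\operatorname{Re}F>\mu/2$ on $\mathbb T$.*

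*Proof.* We have $p(1)=\rho>0$ and $p(-1)=2(1+\theta)\beta>0$. Moreover $\rho<2$, so $|\sigma\theta|<1$. These are the Schur–Cohn conditions for a real quadratic, and the first assertion follows.

For $\zeta\in\mathbb T$ and $u:=1-\operatorname{Re}\zeta\in[0,2]$, expansion gives
$$\begin{aligned}|p|^2(2\operatorname{Re}F-\mu)={}&\rho(1-\theta)(2-\mu c)\\&+2\big[\rho\theta+\sigma(1-\mu)(1-\theta)^2+\sigma\mu\rho\theta(1+\theta)\big]u+4\sigma\theta(1-\mu)u^2.\end{aligned}$$
The constant term is positive. If $\sigma\ge0$, the other coefficients are nonnegative. If $\sigma<0$, the polynomial is concave in $u$, and it is positive at $u=2$ because $2F(-1)=1/\beta>1>\mu$. □

From now on $A$ denotes positive constants that depend only on $\theta,\rho,\mu$. For a run of Algorithm 1 we write
$$h_k:=h(z^k)\ \ (k\ge0),\qquad h_{-1}:=h_0+\Big(1-\frac\mu2\Big)\|g^0\|^2,\qquad \Delta_0:=h_{-1}-\inf h.$$
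We also put $D_k:=h_{k-1}-h_k$ for $k\ge0$ and $D_k:=0$ for $k<0$.

**Proposition 3.1.** *Let $\mu\in[0,1[$ and assume* (R). *There is $\varepsilon>0$, depending only on $\theta,\rho,\mu$, such that for all $h\in\mathcal W_\mu$, $x^0$ and $N\ge0$,*
$$h_N+\varepsilon\sum_{k=0}^N\big(\|v^k\|^2+\|g^k\|^2\big)\le h_{-1}\le h(x^0). \tag{3.4}$$
*Moreover, $\sum_k|D_k|\le A\Delta_0$.*

*Proof.* We have
$$D_k\ge e_k:=-\langle g^k,v^k\rangle-\frac\mu2\|v^k\|^2,\quad\forall\,k\ge0. \tag{3.5}$$
For $k\ge1$ this is (2.1) at $z^k$ with $x=z^{k-1}$. For $k=0$ it is an equality, since $v^0=-g^0$. Relation (2.1) at $z^0$ with $x=x^0$ gives $h_{-1}\le h(x^0)$.

Replacing $v^k$ by $0$ for $k>N$ does not change $(Fv)^k$ for $k\le N$. Hence (2.2) yields
$$\sum_{k\le N}e_k\ge\min_{\mathbb T}\Big(\operatorname{Re}F-\frac\mu2\Big)\sum_{k\le N}\|v^k\|^2,\qquad\sum_{k\le N}\|g^k\|^2\le\max_{\mathbb T}|F|^2\sum_{k\le N}\|v^k\|^2.$$
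Together with Lemma 3.1, this proves (3.4). Consequently $\sum_k|e_k|\le A\Delta_0$, which bounds the sum of the negative parts of the $D_k$. The partial sums of the $D_k$ are at most $\Delta_0$, so the last assertion follows. □

**Remark 3.2.** Only the inequality in (2.1) was used. Suppose that $h$ is bounded from below and prox-convex with value $\alpha$ on a linear subspace $K\ni x^0$. Then this inequality holds along the iterates for $(h+\delta_K)/\alpha$, with $\mu=0$. Thus in the setting of [12] the residuals are square summable whenever $\beta>0$. The condition used there to obtain convergence of the iterates reads $\rho<2(1-\theta)^2/(2\theta^2-\theta+1)$ for constant parameters.

### 3.2 Necessary Conditions

Our examples are two-sided trajectories, whereas Algorithm 1 starts at rest. One additional coordinate resolves this.

**Lemma 3.2.** *Let $\mu\in\,]0,1[$ and $\beta>0$. Let $\{v^k\}_{k\in\mathbb Z}$ be bounded in a real Hilbert space $X$, let $g=-Fv$, and let $z^k-z^{k-1}=v^k$. Suppose that the triples $(z^k,g^k,h_k)$, $k\ge1$, are compatible and that $\sup_{k\ge1}|h_k|/(1+\|z^k\|)<\infty$. Then there are compatible triples $(\hat z^k,\hat g^k,\hat h_k)$, $k\ge0$, with vectors in $X\times\mathbb R$, such that*

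(*a*) *the points $\hat z^k$ and $\hat y^k:=\hat z^k+\hat g^k$ obey the extrapolation and relaxation rules of Algorithm 1 for some $\hat x^0=\hat x^{-1}$;*

(*b*) *$\{\hat g^k\}_k$ is bounded and $\|\hat g^k\|\ge\|g^k\|$ for all $k\ge0$;*

(*c*) *$\hat z^k=(z^k,0)$ and $\hat h_k=h_k$ for all large $k$.*

*Proof.* Define $x^{k+1}:=z^k+\sigma g^k$. By (3.3), relation (3.2) holds for all $k\in\mathbb Z$. Replace $g^0$ by $(x^0-x^1)/\rho$, replace $z^0$ by $x^0-(x^0-x^1)/\rho$, and put $h_0:=0$. The resulting family, indexed by $k\ge0$, satisfies (*a*). Only the numbers $B_{k0}$ and $B_{0k}$ can be negative. They are bounded from below, because each of them is $\frac\mu2\|z^k-z^0\|^2+O(1+\|z^k\|)$.

Next, run Algorithm 1 on the convex function $\psi(\xi):=\xi+\delta_{[0,\infty[}(\xi)$, obtaining proximal points $\xi_k$ and residuals $\gamma_k$. Note that $\gamma_k=1$ whenever $\xi_k>0$. Proposition 3.1 with modulus $0$ gives $\gamma_k\to0$, so $\xi_k=0$ for large $k$. If $\xi_0>0$, it also gives
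$$\xi_k+\varepsilon\sum_{j\le k}\gamma_j^2\le\xi_0+1.$$
During the initial phase in which the points are positive, $\xi_k=\xi_{k-1}-H_k$. Start so far to the right that this phase lasts more than $1/\varepsilon$ steps. Then $\xi_k<\xi_0$ for every $k\ge1$, and therefore $\inf_{k\ge1}|\xi_k-\xi_0|>0$.

Append the triples $(s\xi_k,s\gamma_k,s^2\xi_k)$ as a last coordinate. Since $\psi$ is convex, this adds at least $\frac\mu2s^2|\xi_i-\xi_k|^2$ to $B_{ik}$. All the assertions hold for large $s$. □

If $h$ interpolates the first $N$ of these triples, then by (*a*) and induction Algorithm 1, started at $\hat x^0$, reproduces them. We can now state the first main result.

**Theorem 3.1.** *Let $\mu\in[0,1[$, $\theta\in[0,1[$ and $\rho>0$. Algorithm 1 satisfies $g^k\to0$ for every $h\in\mathcal W_\mu$ and every $x^0$ if and only if*
$$\rho<\frac{2(1+\theta)}{1+2\theta}\qquad\text{and}\qquad\mu\rho<2(1-\theta).$$
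*In this case $\{h(z^k)\}_k$ converges, and every cluster point of $\{z^k\}_k$ is critical.*

*If the first inequality holds and $\mu\rho>2(1-\theta)$, there is a counterexample in $\mathbb R^3$ in which $h+\frac\mu2\|\cdot\|^2$ is polyhedral with compact domain and $\{z^k\}_k$ ends in a nonconstant cycle.*

*Proof.* Sufficiency and the statements on values and cluster points follow from Proposition 3.1 and the continuity of $\operatorname{Prox}_h$.

Suppose that $\beta\le0$, and take $h=\delta_{\{0\}}$ on $\mathbb R$ and $x^0=1$. Then the $g^k$ are the Taylor coefficients of $F$. Since $p(0)=1$ and $p(-1)\le0$, the rational function $F$ has a pole in $[-1,0[$. Hence $g^k\not\to0$.

Suppose that $\beta>0$ and $\mu c\ge2$. Take $z^k=k\in\mathbb R$, so that $g^k=-1/c$, and take $h_k=0$. Then $B_{k+j,k}=j/c+\mu j^2/2\ge0$ for every integer $j$. Lemmas 3.2 and 2.2 give a run in $\mathbb R^2$ with $\|g^k\|\ge1/c$ for all $k$.

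Finally, let $\beta>0$ and $\mu c>2$. In $\mathbb C=\mathbb R^2$ take $z^k=e^{\mathrm i\omega k}$ and $h_k=0$, where $2\pi/\omega$ is a large integer. Then $|g^k|$ is a positive constant, and $g^k+\mu z^k=az^k$ with
$$a=\mu-(1-e^{-\mathrm i\omega})F(e^{-\mathrm i\omega})=\mu-\mathrm i\omega/c+O(\omega^2).$$
Thus $|\arg a|<\omega/2$ for small $\omega$. Since all $z^k$ have norm one, $B_{k+j,k}=\operatorname{Re}[a(1-e^{-\mathrm i\omega j})]$. The number $1-e^{-\mathrm i\omega j}$ is either zero or has an argument of modulus at most $(\pi-\omega)/2$. So the triples are compatible, and we apply Lemma 3.2 and the last part of Lemma 2.2. □

### 3.3 The Exact Rate

In this subsection $\mu\in\,]0,1[$ and (R) holds. Put
$$\kappa:=\frac{1-\mu\sigma}{1-\mu}>1,\qquad q(\zeta):=1-\kappa(1+\theta)\zeta+\kappa\theta\zeta^2.$$
The polynomial $s^2-\kappa(1+\theta)s+\kappa\theta$ is nonnegative at $0$ and negative at $1$. We may therefore write its roots as $\tau\in[0,1[$ and $1/\lambda$, with $\lambda\in\,]0,1[$. Then
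$$q(\zeta)=(1-\zeta/\lambda)(1-\tau\zeta),\qquad G:=(1-\zeta)F-\mu=(1-\mu)\frac qp. \tag{3.6}$$

Let $I:=\{-1,1,2,3,\dots\}$ and $S_j:=1+\zeta+\dots+\zeta^{j-1}$. On $\mathbb T$ define
$$\varphi_{-1}:=\operatorname{Re}F-\frac\mu2,\qquad\varphi_j:=-\operatorname{Re}(\zeta^jF\,\overline{S_j})-\frac\mu2|S_j|^2\quad(j\ge1).$$
For every $j\in I$ one has
$$\varphi_j(\zeta)=\frac{\operatorname{Re}[(1-\zeta^j)G(\zeta)]}{|1-\zeta|^2}\quad(\zeta\ne1),\qquad\varphi_j(1)=-\frac jc-\frac{\mu j^2}2. \tag{3.7}$$

**Proposition 3.2.** *Let $m_j\ge0$, $j\in I$, satisfy $\sum_jj^4m_j<\infty$ and*
$$\sum_{j\in I}m_j\varphi_j\ge|F|^2\quad\text{on }\mathbb T. \tag{3.8}$$
*Put $C:=-\sum_jjm_j$. Then, for every run of Algorithm 1 on $h\in\mathcal W_\mu$ and every integer $J\ge1$,*
$$\sum_{k\ge J}\|g^k\|^2\le C\Big(\sup_{k\ge0}h_k-\inf h\Big)+\frac{A\Delta_0}J, \tag{3.9}$$
*where $A$ may also depend on the weights. In particular, $NW_N\le C+O(N^{-1/2})$.*

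*Proof.* Evaluating (3.8) at $1$ shows that $C>0$. Take $w$ from Lemma 2.3, and put $\nu:=\nu_{wv}$ and $\Sigma:=\sum_kw_k^2D_k$. Summation by parts gives
$$\Sigma=\sum_{k\ge0}(w_{k+1}^2-w_k^2)\big(h_k-\lim_ih_i\big)\le\sup_{k\ge0}h_k-\inf h.$$
We claim that
$$-j\Sigma\ge\int\varphi_j\,d\nu-\frac{Aj^4\Delta_0}J,\quad\forall\,j\in I. \tag{3.10}$$
For $j=-1$, this follows from (3.5), Lemma 2.3 and (3.4).

For $k\ge j\ge1$, relation (2.1) at $z^{k-j}$ with $x=z^k$ reads
$$-\sum_{i=0}^{j-1}D_{k-i}\ge-\langle(\zeta^jFv)^k,(S_jv)^k\rangle-\frac\mu2\|(S_jv)^k\|^2.$$
For $0\le k<j$, both sides are at most $Aj\Delta_0$ in modulus, and $w_k^2\le j/J$. Hence we may multiply by $w_k^2$ and sum over all $k$, with an error of at most $Aj^3\Delta_0/J$. On the left we use
$$\Big|\sum_kw_k^2D_{k-i}-\Sigma\Big|\le\frac{2i}J\sum_k|D_k|.$$
On the right we use Lemma 2.3, with $|S_j|_*\le j^2$ and $|\zeta^jF|_*\le(1+j)|F|_*$. This proves (3.10).

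Multiply (3.10) by $m_j$ and add. By (3.8) and Lemma 2.3,
$$C\Sigma\ge\sum_kw_k^2\|g^k\|^2-\frac{A\Delta_0}J,$$
which gives (3.9). For the last assertion, use (3.4) and take $J=\lceil\sqrt N\rceil$. □

For the lower bounds we use *homogeneous* sequences. By this we mean sequences $\{v^k\}_{k\in\mathbb Z}$ in a real Hilbert space such that $\langle v^k,v^{k+j}\rangle=\int\zeta^jd\nu$ for a nonzero finite positive measure $\nu$ on $\mathbb T$, invariant under conjugation. Given such a sequence, let $g=-Fv$, $z^0=0$, $z^k-z^{k-1}=v^k$, and
$$d:=\int\varphi_{-1}\,d\nu>0,\qquad h_k:=-dk.$$
Then $\|g^k\|^2=\int|F|^2d\nu$, and $b(j):=B_{k+j,k}$ does not depend on $k$. The definitions give
$$b(0)=b(-1)=0,\qquad b(j)=-jd-\int\varphi_j\,d\nu\quad(j\in I). \tag{3.11}$$
Expanding $B_{i,k-1}+B_{i-1,k}-B_{ik}-B_{i-1,k-1}$ with $i=k+j$, we also get
$$b(j+1)-2b(j)+b(j-1)=\langle g^k-g^{k-1}+\mu v^k,v^{k+j}\rangle=-\langle(Gv)^k,v^{k+j}\rangle. \tag{3.12}$$
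For instance, a constant unit vector gives $b(j)=\mu j(j+1)/2\ge0$.

**Proposition 3.3.** *If a homogeneous sequence satisfies $b(j)\ge0$ for all $j\in\mathbb Z$, then $\liminf_NNW_N\ge\frac1d\int|F|^2d\nu$.*

*Proof.* Append a constant coordinate $\epsilon>0$ to $v$. This preserves $b\ge0$, changes $d$ and $\int|F|^2d\nu$ by $O(\epsilon^2)$, and gives $\|z^k\|\ge\epsilon k$. Thus Lemma 3.2 applies. Apply Lemma 2.2 to the first $N$ resulting triples, in their finite-dimensional span. For the enlarged sequence, all squared residuals are at least $\int|F|^2d\nu$, and $h(\hat x^0)-\inf h\le dN+O(1)$. Let $N\to\infty$ and then $\epsilon\to0$. □

To state the second main result, we put
$$\Omega:=\frac1{2\beta(1-\mu\beta)},\qquad\chi:=\frac{\kappa+\sigma}{\kappa-\sigma},\qquad t:=\frac{1+\tau}{1-\tau},\qquad\eta:=\frac{\mu c\,(t^2-1)}{2(\chi+t)},$$
$$C_1:=\frac2{c(2-\mu c)},\qquad C_2:=\frac1c+\frac{\mu c}2\,\Omega,\qquad C_3:=\frac{C_2+\eta\chi\Omega}{1+\eta}.$$
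Note that $C_2-\Omega=(1-\mu c/2)(C_1-\Omega)$, and that $0<\chi\le1$ when $\rho\ge1$.

**Theorem 3.2.** *Let $\mu\in\,]0,1[$, assume* (R), *and let $\rho\ge1$. Then Algorithm 1 satisfies*
$$\lim_{N\to\infty}NW_N=C(\theta,\rho,\mu):=\begin{cases}C_1,&\text{if }C_2\ge\Omega,\\ C_2,&\text{if }\chi\Omega\le C_2\le\Omega,\\ C_3,&\text{if }C_2\le\chi\Omega.\end{cases}$$
*Moreover,* (3.9) *holds with this constant.*

*Proof.* *Upper bound.* For $a_1,a_2,a_3\ge0$, consider the weights
$$m_{-1}=a_1,\qquad m_1=a_2+a_3(1-\tau^2),\qquad m_j=a_3(1-\tau^2)\tau^{j-1}\quad(j\ge2).$$
They satisfy
$$C=a_1-a_2-ta_3,\qquad\sum_jj^2m_j=a_1+a_2+t^2a_3,\qquad\sum_{j\text{ odd}}m_j=a_1+a_2+a_3,$$
$$M:=\sum_jm_j(1-\zeta^j)=a_1(1-\zeta^{-1})+a_2(1-\zeta)+a_3(1+\tau)\frac{1-\zeta}{1-\tau\zeta}.$$
By (3.6) and (3.7),
$$E:=|p|^2\Big(\sum_jm_j\varphi_j-|F|^2\Big)=(1-\mu)\frac{\operatorname{Re}(Mq\overline p)}{|1-\zeta|^2}-|1-\theta\zeta|^2.$$

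The factor $1-\tau\zeta$ of $q$ cancels the denominator in $M$. So $Mq\overline p$ is a real Laurent polynomial with powers between $-3$ and $3$, and it vanishes at $1$. Its coefficients of $\zeta^3$ and $\zeta^{-3}$ are $-a_2\kappa\theta$ and $-a_1\sigma\theta$. Hence $E$ is a polynomial of degree at most two in $\operatorname{Re}\zeta$, whose quadratic coefficient is $2(1-\mu)\theta(a_1\sigma+a_2\kappa)$.

A concave function is nonnegative on an interval if it is nonnegative at the endpoints. We evaluate at $\zeta=\pm1$ using (3.7), where $\varphi_j(-1)$ equals $(1-\mu\beta)/(2\beta)$ for odd $j$ and $0$ for even $j$. It follows that (3.8) holds whenever
$$a_1\sigma+a_2\kappa\le0,\qquad C=\frac1c+\frac{\mu c}2(a_1+a_2+t^2a_3),\qquad a_1+a_2+a_3\ge\Omega. \tag{3.13}$$
Since $\sigma\le0$, the following nonnegative choices satisfy (3.13).

1. If $C_2\ge\Omega$, take $a_1=C_1$ and $a_2=a_3=0$. Then $C=C_1$.
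2. If $\chi\Omega\le C_2\le\Omega$, take $a_1=(\Omega+C_2)/2$, $a_2=(\Omega-C_2)/2$ and $a_3=0$. Then $C=C_2$.
3. If $C_2\le\chi\Omega$, then $0<C_3\le\chi\Omega$. Take
$$a_3=\frac{\chi\Omega-C_3}{\chi+t}\in[0,\Omega],\qquad a_1=\frac{1+\chi}2(\Omega-a_3),\qquad a_2=\frac{1-\chi}2(\Omega-a_3).$$
Then $C=C_3$, and the middle relation in (3.13) is the identity $C_3=C_2+\eta(\chi\Omega-C_3)$. All three relations are equalities, so $E\equiv0$.

Proposition 3.2 gives the upper bound.

*Lower bound.* We apply Proposition 3.3 three times. A constant unit vector has $d=1/c-\mu/2$ and $\|g^k\|^2=1/c^2$, which gives $C_1$.

Next take $v^k=(1,(-1)^ks)\in\mathbb R^2$ with $s^2=\mu\beta/(1-\mu\beta)$. The right-hand side of (3.12) is $\mu-\mu(-1)^j\ge0$. Thus $b$ is convex and vanishes at $-1$ and $0$, so $b\ge0$ on $\mathbb Z$. Here $d=1/c$ and $\|g^k\|^2=1/c^2+\mu\Omega/2$, which gives $C_2$.

In the third case take $v^k=\sqrt{1-\lambda^2}\sum_{i\ge0}\lambda^i\mathbf e_{k-i}$, where $\{\mathbf e_i\}_{i\in\mathbb Z}$ is orthonormal. This sequence is homogeneous, with $\langle v^k,v^{k+j}\rangle=\lambda^{|j|}$. By (3.6), the right-hand side of (3.12) is the coefficient of $\zeta^{-j}$ in
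$$-G(\zeta)\sum_{i\in\mathbb Z}\lambda^{|i|}\zeta^i=K\,\frac{\zeta(1-\tau\zeta)}{p(\zeta)(1-\lambda\zeta)},\qquad K:=\frac{(1-\mu)(1-\lambda^2)}\lambda.$$
Only positive powers occur, so $b(j)=0$ for all $j\ge-1$.

Since $\sigma\le0$, we can write $p=(1-r_1\zeta)(1-r_2\zeta)$ with $-1<r_1\le0\le r_2<1$. Summing (3.12) twice gives
$$\sum_{j\ge0}b(-j)\zeta^j=K\zeta^2\cdot\frac{1-\tau\zeta}{1-\zeta}\cdot\frac1{(1-\zeta)(1-r_1\zeta)}\cdot\frac1{(1-r_2\zeta)(1-\lambda\zeta)}.$$
Each factor has nonnegative Taylor coefficients, so $b\ge0$. Finally, $E\equiv0$ and (3.11) yield
$$\int|F|^2d\nu=\sum_{j\in I}m_j\int\varphi_j\,d\nu=-d\sum_{j\in I}jm_j=C_3\,d, \tag{3.14}$$
which gives $C_3$. □

**Remark 3.3.** For $\rho<1$ we do not determine the exact constant in general. Under (R), the first two examples and Proposition 3.2 with $m_{-1}$ as the only nonzero weight still give
$$\max\{C_1,C_2\}\le\liminf_NNW_N\le\limsup_NNW_N\le\max_{\mathbb T}\frac{|F|^2}{\operatorname{Re}F-\mu/2}.$$
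In particular, without inertia the constant is at least $1/\rho>1/2$.

## 4 Optimal Parameters

We first specialize Theorem 3.2 to $\rho=1$. The function $\Psi$ from (1.1) tends to $+\infty$ at $0$, is strictly convex on $]0,1-\mu]$, and has a positive derivative on $[1-\mu,1[$. It therefore has a unique minimizer $\lambda^*\in\,]0,1-\mu[$, and
$$C^*(\mu)<\Psi(1-\mu)=\frac2{2-\mu}<2.$$
We put
$$\theta^*:=\frac{1-\mu-\lambda^*}{\lambda^*(1-\lambda^*)}.$$

**Proposition 4.1.** *Let $\mu\in\,]0,1[$, $\rho=1$ and $0\le\theta<1-\mu/2$. Then $\lambda$ is the solution in $]0,1[$ of $(1-\lambda)(1-\theta\lambda)=\mu$, and the following assertions hold.*

(*a*) *If $\theta^2\le1-\mu$, then $C(\theta,1,\mu)=\Psi(\lambda)$. Otherwise $C(\theta,1,\mu)=C_1>2$. In particular, $C(0,1,\mu)=2/(2-\mu)$.*

(*b*) *One has $0<\theta^*<\sqrt{1-\mu}$ and $C(\theta^*,1,\mu)=C^*(\mu)$.*

(*c*) *The values of $\theta$ with $C(\theta,1,\mu)<C(0,1,\mu)$ form an interval $]0,\overline\theta[$.*

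(*d*) *As $\mu\to0$,*
$$C^*(\mu)\sim\tfrac32(4\mu)^{1/3},\qquad1-\theta^*\sim(4\mu)^{1/3},\qquad1-\overline\theta\sim\sqrt{\mu/2}.$$

*Proof.* (*a*): Now $F=1-\theta\zeta$ and $\chi=1$, and the equation for $\lambda$ is $G(\lambda)=0$. Let
$$R(s):=\frac{1+\theta^2-2\theta s}{1-\theta s-\mu/2}=2-\frac{1-\mu-\theta^2}{1-\theta s-\mu/2}.$$
Then $C_1=R(1)$ and $\Omega=R(-1)$. If $\theta^2>1-\mu$, then $C_1>\Omega>2$ and the first case of Theorem 3.2 applies. Otherwise the third case applies, and (3.14) gives $C_3=R(\lambda)$.

The equation for $\lambda$ shows that the denominator of $R(\lambda)$ is $\frac\mu2\frac{1+\lambda}{1-\lambda}$ and that $\theta(1-\lambda)=\frac{1-\mu}\lambda-1$. The numerator is $(1-\theta\lambda)^2+\theta^2(1-\lambda^2)$. Hence $R(\lambda)=\Psi(\lambda)$.

(*b*): The pair $(\theta^*,\lambda^*)$ satisfies the equation for $\lambda$, so the last computation applies to it. Then $R(\lambda^*)=C^*(\mu)<2$ forces $(\theta^*)^2<1-\mu$, and (*a*) can be used.

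(*c*): On $[0,\sqrt{1-\mu}]$ the map $\theta\mapsto\lambda$ is continuous and strictly decreasing. It starts at $1-\mu$ and ends at a point where $\Psi=2$. The claim follows from (*a*), (*b*) and the strict convexity of $\Psi$.

(*d*): With $s:=1-\lambda$ we have
$$\Psi=\frac{2\mu}{s(2-s)}+\frac{2(s-\mu)^2}{\mu(1-s)^2},\qquad1-\theta=\frac{\mu-s^2}{s(1-s)}.$$
The choice $s=\mu^{2/3}$ gives $C^*(\mu)=O(\mu^{1/3})$. This forces the minimizing $s$ to be of exact order $\mu^{2/3}$. In that range $\Psi=(1+o(1))(\mu/s+2s^2/\mu)$, so the minimizer satisfies $s\sim(\mu^2/4)^{1/3}$. The first two formulas follow.

At $\overline\theta$ the value of $s$ is larger, so the first term of $\Psi$ tends to $0$ while $\Psi\to1$. Hence $s\sim\sqrt{\mu/2}$, which gives the third formula. □

The two terms of $\Psi$ have a simple meaning. Consider a concave quadratic on an interval, as in the basic example of [11, 12]. A trajectory that leaves the maximizer with growth factor $1/\lambda$ accumulates the first term on its way down, and pays the second when it hits the endpoint. Our third main result shows that no stationary method escapes this trade-off.

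**Theorem 4.1.** *Let $\mu\in\,]0,1[$. Every stationary method satisfies*
$$\liminf_{N\to\infty}NW_N\ge C^*(\mu).$$
*For Algorithm 1 with $\rho=1$ and $\theta=\theta^*$, one has $\lim_NNW_N=C^*(\mu)$.*

*Proof.* The second assertion follows from Theorem 3.2 and Proposition 4.1. For the first, fix a stationary method and $\epsilon\in\,]0,1[$.

By a *kicked run* on a function of one variable we mean a sequence of points $\xi_k$ and residuals $\gamma_k$ generated by (3.1) from $x^0=0$, with one exception: $\gamma_0$ is prescribed and $\xi_0:=-\gamma_0$. The proximity operator is used only for $k\ge1$.

*Step 1: leaving the maximizer.* Consider the kicked run on $-\frac\mu2\xi^2$ with $\gamma_0=1$. The proximity operator is $y\mapsto y/(1-\mu)$, so $\gamma_k=-\mu\xi_k$ for $k\ge1$. As formal power series,
$$\Big(1-\frac\mu{1-\mu}\sum_{i\ge1}H_i\zeta^i\Big)\sum_{k\ge0}\gamma_k\zeta^k=1.$$
Since $H_i\to H_\infty>0$, the first factor is analytic in the open unit disc and vanishes somewhere in $]0,1[$. Therefore $\{\gamma_k\}_k$ and $\{\xi_k\}_k$ are unbounded.

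*Step 2: placing the endpoint.* Let $1=r_0<r_1<\cdots$ be the successive record values of $|\xi_k|$. They tend to $+\infty$. If the quadratic is restricted to $[-r_i,r_i]$, its proximity operator projects $y/(1-\mu)$ onto this interval. The kicked run is then unchanged before the time of the record $r_{i+1}$. At that time its residual has modulus $|(1-\mu)r_{i+1}-r_i|$. The sum of its squared residuals up to that time, divided by $r_i^2$, is thus at least
$$P_i:=\mu^2s_i+\Big(\frac{1-\mu}{\lambda_i}-1\Big)^2,\qquad s_i:=\frac1{r_i^2}\sum_{l\le i}r_l^2,\qquad\lambda_i:=\frac{r_i}{r_{i+1}}.$$

We claim that $\limsup_iP_i\ge\frac\mu2C^*(\mu)$. This is clear if $\{s_i\}_i$ is unbounded. Otherwise $s_{i+1}-s_i\le o(1)$ along a subsequence. Since $s_{i+1}=1+\lambda_i^2s_i$, along this subsequence $(1-\lambda_i^2)s_i\ge1-o(1)$. Hence $P_i\ge(1-o(1))\frac\mu2\Psi(\lambda_i)$, which proves the claim.

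Dividing the run by a suitable large $r_i$, we obtain a kicked run on $\phi(\xi):=\delta_{[-1,1]}(\xi)-\frac\mu2\xi^2$ and an integer $T$ such that
$$0<\gamma_0\le\epsilon,\qquad\sum_{k=0}^T\gamma_k^2\ge(1-\epsilon)\frac\mu2C^*(\mu). \tag{4.1}$$
Put $\xi_k=\gamma_k=0$ for $k<0$. For $k\ne0$, the pair $(\xi_k,\gamma_k)$ satisfies the inequality in (2.1) for $\phi$. For $k=0$ it satisfies this inequality up to the error $(1-\mu)\gamma_0(\xi-\xi_0)\le2\epsilon$, where $\xi\in[-1,1]$.

*Step 3: superposing delayed copies.* Put $\overline H:=\sup_i|H_i|$ and $\Gamma_k:=H_1+\dots+H_k$, with $\Gamma_0=0$. Choose $k_0\ge1$ such that $|\Gamma_k-\Gamma_l|\ge H_\infty/2$ whenever $k\ge k_0$, $l\ge0$ and $l\ne k$. Define $\alpha>0$ by $\alpha^2=16\epsilon/(\mu H_\infty^2)$. For $N>k_0+T$, consider
$$\Phi(a,a',u):=\alpha a_++a'_++\sum_{i=k_0}^{N-1}\phi(u_i),\qquad x^0:=\big(\alpha(1+\overline HN),\ 1+\overline H(k_0+T),\ 0\big).$$

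We define $(z^k,g^k)$ for $0\le k<N$ coordinate by coordinate. In the coordinates $a$ and $a'$ we use the true runs of the method on $\alpha a_+$ and $a'_+$. In the coordinate $u_i$ we use $(\xi_{k-i},\gamma_{k-i})$. Because the coefficients are time-invariant, the points $y^k=z^k+g^k$ obey the linear rule in (3.1). We put $h_k:=\Phi(z^k)$.

These triples are compatible. Indeed, for $k<k_0$ all coordinates of $(z^k,g^k)$ satisfy the inequality in (2.1). For $k\ge k_0$ only the coordinate $u_k$ can violate it, and it contributes at least $-2\epsilon$ to $B_{lk}$. The coordinate $a$ has residual $\alpha$ and proximal point $\alpha(\overline HN-\Gamma_k)$ for all $k<N$. For $l\ne k$ it therefore contributes $\frac\mu2\alpha^2(\Gamma_k-\Gamma_l)^2\ge2\epsilon$.

Let $h\in\mathcal W_\mu$ be the function given by Lemma 2.2. The method, applied to $h$ from $x^0$, reproduces these triples. Since $Q_k(x^0)\le\Phi(x^0)+2\epsilon$, $h_0\le\Phi(x^0)$ and $h_k\ge-\mu N/2$, we have
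$$h(x^0)-\inf h\le\Big(\frac\mu2+\alpha^2\overline H\Big)N+O(1)\qquad(N\to\infty).$$
For $k\le k_0+T$, the coordinate $a'$ gives $\|g^k\|^2\ge1>\frac\mu2C^*(\mu)$. For $k_0+T<k<N$, the coordinates $u_{k-T},\dots,u_k$ give $\|g^k\|^2\ge\sum_{j=0}^T\gamma_j^2$. By (4.1),
$$\liminf_NNW_N\ge\frac{(1-\epsilon)\frac\mu2C^*(\mu)}{\frac\mu2+\alpha^2\overline H}.$$
Letting $\epsilon\to0$, so that $\alpha\to0$, completes the proof. □

**Corollary 4.1.** *Let $\ell,L>0$ and $\mu=\ell/(L+\ell)$. Consider Nesterov's method with step $\rho/L>0$ and constant momentum $\theta\in[0,1[$, started at rest.*

(*a*) *One has $\nabla f(y^k)\to0$ for every $f\in\mathcal F_{\ell,L}$ and every $x^0$ if and only if*
$$\rho<\min\Big\{\frac{2(1+\theta)}{1+2\theta},\ 2(1-\theta)\Big(1+\frac L\ell\Big)\Big\}.$$

(*b*) *For $\rho=1$ and $\theta=\theta^*$, uniformly in $f\in\mathcal F_{\ell,L}$ and $x^0$,*
$$\min_{0\le k<N}\|\nabla f(y^k)\|^2\le\big(C^*(\mu)+O(N^{-1/2})\big)\frac{L\,(f(x^0)-\inf f)}N.$$
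*No stationary method, run with $g^k=\nabla f(y^k)/L$, satisfies this bound in all dimensions with a smaller constant in place of $C^*(\mu)$.*

*Proof.* Write $f/L={}^1h$ as in Lemma 2.1. Part (*a*) is Theorem 3.1. The lower bound in (*b*) follows from Theorem 4.1, because ${}^1h\le h$.

For the upper bound, note that $g^k=\theta v^{k-1}-v^k$ when $\rho=1$. As $\theta<1-\mu/2$, relation (3.5) gives $D_k\ge\frac\theta2(\|v^k\|^2-\|v^{k-1}\|^2)$. Hence $h_k\le h_0+\frac12\|g^0\|^2={}^1h(x^0)$ for all $k\ge0$. Moreover, $\Delta_0\le2({}^1h(x^0)-\inf h)$. Now apply (3.9) with $J=\lceil\sqrt N\rceil$. □

**Example 4.1.** The table lists rounded values of the formulas above for $\rho=1$.

| $\mu$ | standard constant $2/(2-\mu)$ | $C^*(\mu)$ | $\theta^*$ | threshold $1-\mu/2$ |
|---|---|---|---|---|
| 0.5 | 1.333 | 1.298 | 0.15 | 0.75 |
| 0.1 | 1.053 | 0.781 | 0.46 | 0.95 |
| 0.01 | 1.005 | 0.421 | 0.71 | 0.995 |
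| 0.001 | 1.001 | 0.216 | 0.85 | 0.9995 |

The first row corresponds to all functions with an $L$-Lipschitz gradient that are bounded from below. There $C^*(1/2)\approx1.2984$, while the gradient method with the step $2/(\sqrt3L)$ of [1] has the constant $3\sqrt3/4\approx1.2990$. On this class, therefore, no stationary method improves the worst-case constant of the gradient method by as much as $0.1\%$. Large gains require the negative curvature to be small compared with $L$.

## 5 Conclusions

For weakly convex functions bounded from below, we found all constant parameters for which the residuals of the relaxed-inertial proximal point algorithm always vanish. For $\rho\ge1$ we also found its exact asymptotic worst-case constant. When $\rho=1$ and $\mu$ is small, three scales appear. The algorithm converges for $1-\theta>\mu/2$, it beats the standard algorithm once $1-\theta$ exceeds about $\sqrt{\mu/2}$ (with $\theta>0$), and it is optimal among all stationary methods at $1-\theta\approx(4\mu)^{1/3}$.

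These comparisons concern the worst case over all dimensions as $N\to\infty$, and the residuals at the points where the proximity operator is evaluated. They do not assert superiority on each individual problem, and they do not cover separately averaged outputs. We leave open the exact constant for $\rho<1$, the worst case in a fixed dimension, and the convergence region for parameters that vary with $k$.
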